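# ARCHETYPES ARE ATTRACTORS: CONTRASTIVE DIVERGENCE ON SPURIOUS STATES FROM ANY INITIALISATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A restricted Boltzmann machine can be trained to name the constituents of a Hopfield spurious state. Existing guarantees for this training concern one step from one point: at the class averages, the mean update of supervised contrastive divergence is bounded by four error channels. We control the whole stochastic trajectory, from arbitrary initial weights. Averaged over time, the mean-square update and the reconstruction error are bounded by a transient and three channels. The dataset channel enters the transient only, and the corruption of the queries may be arbitrary. When the labels are numerous and balanced, the thermal and mini-batch channels disappear as well. At every temperature and batch size the mean update then has exact zeros, all of them lie near one explicit multiple of the archetypes, and the time-averaged weights approach that multiple from every start. The trajectory bound extends to one-bit codes of additive mixtures. The proofs rest on a curvature inequality for Rademacher sums of odd length, valid at all temperatures and in all dimensions.

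## 1 INTRODUCTION

Besides its stored patterns, the Hopfield model (Hopfield, 1982) has metastable states formed by the majority of an odd number of them (Amit et al., 1985). Its dual restricted Boltzmann machine, or RBM (Barra et al., 2012), has a hidden unit for each pattern and can therefore report which patterns a mixture contains. Anonymous (2026) turns this into a multi-label task and studies its training by one-step contrastive divergence, CD-1 (Hinton, 2002). The main theorem of that paper bounds the mean of one update, taken at the class averages of noisy examples, by a thermal, a dataset, a mini-batch and a finite-size term.

A small first step says little about the steps that follow. The weights might be unstable, there might be no exact fixed point near them, and a machine started elsewhere might never learn. These questions are open even for single patterns. Leonelli et al. (2021) obtain asymptotic stationarity in that case. Agliari et al. (2026) prove a one-step bound for coupled machines and observe numerically that uninformed initial weights are attracted to the planted ones.

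Two other lines of work bear on the problem. In the general theory of contrastive divergence, Yuille (2004) gives sufficient conditions for convergence, Jiang et al. (2018) and Glaser et al. (2024) prove consistency and rates in exponential families, and Sutskever & Tieleman (2010) show that CD-1 is not a gradient and that its regularised version has a fixed point. Here the data are not sampled from the machine, and the weights are neither confined nor regularised. In the rigorous study of RBM dynamics, Xu et al. (2025) treat likelihood training with finitely many hidden units, and Khoo & Pan (2026) treat variational inference. Both concern gradient methods.

We make three contributions. **(i)** We replace the one-step bound in mean by a mean-square bound along the trajectory from any initial weights, with no persistent dataset channel (Theorem 1). We also sharpen the one-step bound in its original norm (Proposition 1). **(ii)** For balanced labels we prove that exact fixed points exist, locate all of them, and show that training recovers the archetypes at fixed temperature, batch size and data quality (Theorem 2). **(iii)** We prove a trajectory bound for mixtures formed before quantisation, which Anonymous (2026) treats through a transfer hypothesis (Theorem 3). All proofs are in the appendices.

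## 2 The mixtures, the rule and the attractor

We use the model and the algorithm of Anonymous (2026). Let $N\ge3$ and $K\ge2$, and let $\xi\in\{-1,+1\}^{N\times K}$ have independent Rademacher entries. Its columns $\xi^\mu$ are the *archetypes*. Fix an odd $L\le K$. A *tuple* is a set $A$ of $L$ labels, with indicator vector $a$, and its spurious state is $s=\operatorname{sign}(\xi a)$. If $\Sigma$ denotes a sum of $L$ independent signs, the mean overlap of $s$ with a constituent is

$$c=c_L=\mathbb E|\Sigma|/L,\qquad Lc^2\le1 .$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and a dot for either inner product. The average over the $N$ sites is $\langle\cdot\rangle$, and $d(\sigma,\sigma')$ is the fraction of sites where two configurations differ.

**The data.** An *example* of $\xi^\mu$ is obtained by flipping each entry independently with probability $(1-r)/2$, where $r\in(0,1]$. The *class average* $\bar\eta^\mu$ is the sum of $M$ examples divided by $rM$. Its entries have mean $\xi_i^\mu$ and variance $\rho=(1-r^2)/(Mr^2)$.

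The training set has $P$ items. Each consists of a tuple, fixed before the archetypes are drawn, and a *query*, the sitewise majority of one new example of each constituent. Let $\pi$ be the empirical law of the tuples and $T$ the size of its support. Each tuple in the support occurs at least $B$ times, with $B$ odd.

**The learning rule.** One step draws $A\sim\pi$ and then, uniformly, $B$ distinct items carrying $A$. The sitewise majority of their queries is the *cue* $\hat s$. The hidden layer is clamped to $\sqrt N g$, where $g=ca$ is the *label code*. At weights $W\in\mathbb R^{N\times K}$ and inverse temperature $\beta$, the machine samples independent spins $\sigma_i$ and reads them out:

$$h=Wg,\qquad \mathbb E[\sigma_i\mid h]=\tanh(\beta h_i),\qquad Z=W^\top\sigma/N. \tag{1}$$

With independent noise $\zeta\sim\mathcal N(0,\beta^{-1}I_K)$, the update is

$$W\leftarrow W+\tau Y,\qquad Y=\hat s\,g^\top-\sigma\big(Z+\zeta/\sqrt N\big)^\top . \tag{2}$$

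This is Algorithm 1 of Anonymous (2026), whose $\epsilon\beta$ is our $\tau$. Repeating it with independent draws from the same training set gives $W_0,W_1,\dots$. The average over these draws is $\mathbb E_{\rm alg}$, and the average over the examples at fixed archetypes is $\mathbb E_{\mathcal S}$.

**Lemma 1** (Cue; Anonymous, 2026, Lemmas 5 and 6)**.** *Let $\vartheta=r\,\mathbb P(V=V')>0$, with $V,V'$ independent $\mathrm{Bin}(\frac{L-1}2,\frac{1-r}2)$ variables. For each mini-batch, $\mathbb E_{\mathcal S}\hat s_i=s_i\,\vartheta_B(|(\xi a)_i|)$, where the function $\vartheta_B$ satisfies $\vartheta\le\vartheta_B\le1$ and $1-\vartheta_B\le2e^{-B\vartheta^2/2}$.*

**Definition 1.** The *drift*, the *mean-square update* and the *reconstruction error* at $W$ are

$$F(W)=\mathbb E_{\rm alg}Y,\qquad Q(W)=\tfrac1N\mathbb E_{\rm alg}\|Y\|^2,\qquad \mathcal E(W)=\mathbb E_{\rm alg}\big[|Z-g|^2+d(\sigma,s)\big].$$

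An *exact fixed point* is a zero of $F$ for the realised training set.

Small $Q$ is a stronger requirement than small drift, since $\|F\|^2/N\le Q$. The difference matters when $K$ is large. With uniform tuples, zero weights have $|F_i^\mu(0)|\le cL/K$ although they have learnt nothing, whereas $Q(0)\ge Lc^2$.

**The trajectory.** Set

$$\varepsilon_{\rm cue}=\mathbb E_{\rm alg}\,d(\hat s,s),\qquad m(u)=\tfrac1L\mathbb E\big[\Sigma\tanh(\beta cu\Sigma)\big].$$

The function $m$ increases from $0$ to $c$ on $[0,\infty)$. Since $|\Sigma|\ge1$, it satisfies $m(u)\ge c\tanh(\beta cu)$. Hence $u\,m(u)=c$ has a unique positive root $u_\beta$, and $1\le u_\beta\le\coth(\beta c)$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix any tuple law $\pi$ and let $\beta c\ge1$. With probability at least $1-N^{-1}$ over the archetypes, simultaneously for all values of the queries, all $W_0$, all $0<\tau\le c/3600$ and all $n\ge1$,*

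$$\frac1n\sum_{k<n}\mathbb E_{\rm alg}\big[Q(W_k)+\mathcal E(W_k)\big]\le\frac Cc\Big[\underbrace{\frac{\|W_0-u_\beta\xi\|^2}{N\tau n}}_{\text{transient}}+\underbrace{e^{-\beta c}}_{\text{thermal}}+\underbrace{\sqrt L\,\varepsilon_{\rm cue}}_{\text{mini-batch}}+\underbrace{\frac{K+\ln N}{N}}_{\text{finite size}}\Big]. \tag{3}$$

*For queries generated as above, $\mathbb E_{\mathcal S}\,\varepsilon_{\rm cue}\le e^{-B\vartheta^2/2}$.*

*Remark 1.* The nearest earlier result is Theorem 1 of Anonymous (2026). With probability at least $1-2KTe^{-N\gamma^2/2}$, it bounds $\max_{i,\mu}|\mathbb E_{\mathcal S}F_i^\mu(\bar\eta)|$ by

$$\frac{20}r\inf_{0<\theta<1}\Big(e^{-2(1-\theta)\beta c}+Le^{-Mr^2\theta^2/(2L^2)}\Big)+2e^{-B\vartheta^2/2}+\gamma. \tag{4}$$

The bound (3) covers every start and every time horizon, and it controls the fluctuations of the update along with its mean. It holds for the realised data, whose errors may be correlated or adversarial, and it does not involve $T$. It also needs no limit in $M$. For $W_0=\bar\eta$ the mean transient is $K[\rho+(u_\beta-1)^2]/(\tau n)$, against $K(1+u_\beta^2)/(\tau n)$ for standard Gaussian weights. Good class averages thus shorten the guaranteed transient, and the other terms do not depend on them.

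The first step can also be bounded more tightly in the norm of (4).

**Proposition 1.** *For all $\beta,\gamma>0$, the statement (4) remains true with its first term replaced by the smaller quantity*

$$\frac4r\min_{0\le x\le2\beta c}\exp\Big(-x+\frac{Lx^2}{2Mr^2}\Big).$$

At low temperature the dataset exponent improves by a factor $L$. For $r=0.9$, $L=3$, $\beta=20$ and $\rho=0.01$, a point tabulated in that paper, the term falls from about $31$ to below $0.19$.

**The attractor.** Theorem 1 allows any tuple law, including those that do not determine the archetypes. To locate the weights we ask that $\pi$ be *balanced*:

$$\pi(\mu\in A)=\frac LK,\qquad \pi(\nu\in A\mid\mu\in A)=\delta:=\frac{L-1}{K-1}\qquad\text{for all }\mu\ne\nu .$$

The uniform law on all tuples is balanced, and so is the uniform law on any 2-design. Let $m_B=\mathbb E[|\Sigma|\,\vartheta_B(|\Sigma|)]/L>0$ be the mean overlap of the cue with a constituent, and let $u_\star$ be the unique positive root of

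$$u\,m(u)^2=c\,m_B. \tag{5}$$

We measure distance with the Huber function, $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-1/2$ otherwise. Put

$$\mathcal D(W)=\frac1{NK}\sum_{i,\mu}H\big(W_i^\mu-u_\star\xi_i^\mu\big),\qquad \omega=\Big(\frac{L-1}K+\frac KP\Big)\ln N+\frac{K+\ln N}N .$$

**Theorem 2.** *Fix any $\beta>0$, $r\in(0,1]$ and odd $L,B\ge1$. There is $C=C(\beta,r,L,B)$ such that, if $\pi$ is balanced and $\omega\le1/C$, the following hold with probability at least $1-2N^{-1}$ over the archetypes and the training set.*

*(a) An exact fixed point exists, and every exact fixed point $W$ satisfies $\mathcal D(W)\le C\omega$.*

*(b) For all $W_0$, all $0<\tau\le1/800$ and all $n\ge1$,*

$$\frac1n\sum_{k<n}\mathbb E_{\rm alg}\,\mathcal D(W_k)\le C\Big[\frac{\|W_0-u_\star\xi\|^2}{N\tau n}+\tau+\omega\Big]. \tag{6}$$

*The same bound holds for $\mathbb E_{\rm alg}\,\mathcal D\big(n^{-1}\sum_{k<n}W_k\big)$.*

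*Remark 2.* For $L\ge3$, balance forces $P\ge K(K-1)/(L(L-1))$, so $\omega\to0$ whenever $\ln N\ll K\ll N$. In this regime the temperature and the mini-batch leave no residual error, even at $B=1$. They set the gain (5) and the constant.

The fraction of entries of $W$ whose sign differs from that of $\xi$ is at most $\mathcal D(W)/H(u_\star)$, so training recovers the archetypes. For fixed $M$ and $r<1$, by contrast, the entries of $\bar\eta$ have the wrong sign independently, each with probability at least $((1-r)/2)^M$. The class averages then stay a macroscopic distance from every exact fixed point.

**Why the rule is attracted.** Let $\psi(x)=\psi_\beta(x)=\beta^{-1}\ln(2\cosh\beta x)$. Both theorems follow from one inequality.

**Lemma 2** (Curvature)**.** *Let $x$ be uniform on $\{-1,+1\}^K$, let $a$ indicate a set of odd size $L$, and put $m_0=\mathbb E[\Sigma\psi'(\Sigma)]/L$. For every $\beta>0$ and every $v\in\mathbb R^K$,*

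$$\mathbb E\,\psi\big(x\cdot(a+v)\big)\le\mathbb E\,\psi(x\cdot a)+m_0\,a\cdot v+0.99\,m_0|v|^2. \tag{7}$$

With $1/2$ in place of $0.99$, (7) would make the mixture a global minimiser of the Hopfield free energy $y\mapsto m_0|y|^2/2-\mathbb E\psi(x\cdot y)$. That fails for $L\ge3$ at low temperature, where the pure states lie deeper. Learning needs less. Any constant below $1$ makes the squared distance to the rescaled archetypes an approximate Lyapunov function on the whole weight space (Lemma 4). Once this is known, we sum over steps as in the analyses of the perceptron and of the GLM-tron (Novikoff, 1962; Kakade et al., 2011).

## 3 Mixtures formed before the sign

Consider $K$ orthonormal sources encoded by the signs of $N$ Gaussian projections. The projected sources form a matrix $\Phi\in\mathbb R^{N\times K}$ with independent standard Gaussian entries. A mixture with abundances proportional to $g\in\mathbb R^K$ has the code $s=\operatorname{sign}(\Phi g)$.

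We take $g$ as the label code. Its law $\pi$ is fixed in advance and supported on a sphere $|g|=\varkappa$, with $\varkappa\in[1/2,1]$. This allows unequal abundances and any order, even or odd. It includes the arcsine code $g=g_La$ of Anonymous (2026), where $g_L=\frac2\pi\arcsin L^{-1/2}$, because $g_L\sqrt L\in[2/\pi,1]$. The cue may be any binary corruption of $s$. The rule (2) and Definition 1 are unchanged.

With $G$ a standard Gaussian variable, let $u_\circ$ be the positive root of $u\,\mathbb E[G\tanh(\beta u\varkappa G)]=\varkappa$.

**Theorem 3.** *Let $\beta\ge1$ and $0<\tau\le1/800$, and let $\mathbb E$ average over $\Phi$, the data and the algorithm. For any $W_0$, possibly depending on $\Phi$ and the data, set*

$$\mathcal R=\frac{\mathbb E\|W_0-u_\circ\Phi\|^2}{N\tau n}+\tau+\frac1{\beta^2}+\sqrt{\mathbb E\,\varepsilon_{\rm cue}}+\frac KN .$$

*If $\mathcal R\le1$, then $n^{-1}\sum_{k<n}\mathbb E[Q(W_k)+\mathcal E(W_k)]\le C\sqrt{\mathcal R}$, with $C$ an absolute constant.*

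*Remark 3.* The reference weights are the templates before the sign, and the class averages of the codes cannot replace them. Take noiseless prototypes, so that these averages equal $\operatorname{sign}\Phi$, and take equal abundances with odd $L\ge3$. At zero temperature $\sigma_i$ is the majority of $L$ signs, and it differs from the sign of the sum with some probability $p_L\in(0,1)$. For every $z$,

$$N^{-1}\|sg^\top-\sigma z^\top\|^2\ge\varkappa^2\big(1-\langle s\sigma\rangle^2\big).$$

Hence $\liminf_{N\to\infty} Q\ge4\varkappa^2p_L(1-p_L)$ at these weights, even with clean cues and whatever the label amplitude. In this setting, stationarity in mean square has to be reached by training.

## 4 Conclusion

Supervised CD-1 learns to reconstruct spurious states and their labels from any initial weights. With balanced labels and $\omega\to0$, it recovers the archetypes at every fixed temperature and batch size, up to the gain (5). The class averages are a useful place to start, but their noise does not limit what is learnt.

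Some questions remain. Our trajectory bounds are time averages, and we prove neither convergence of the last iterate nor uniqueness of the exact fixed point. The constants in the three theorems are large, so the bounds describe rates and are not numerical certificates. Theorem 3 assumes orthogonal sources, which measured signals satisfy only approximately.

## A PROOFS

This appendix derives Theorems 1 and 2 from Lemma 2, whose proof is in Appendix B, and then proves Proposition 1.

Let $X$ be either $\xi$ or $\Phi$, with rows $x_i$ distributed as $x$. Take reference weights $W_*=uX$ with $u>0$, and define

$$\Psi(y)=\mathbb E\,\psi(u\,x\cdot y),\qquad\Psi_N(y)=\langle\psi(W_*y)\rangle .$$

For $\lambda>0$, call $(u,\lambda)$ *admissible* if, for every label code $g$ in use,

$$\Psi(g+v)-\Psi(g)\le\lambda\,g\cdot v+0.99\,\lambda|v|^2\qquad\text{for all }v\in\mathbb R^K. \tag{8}$$

When $X=\xi$, the pair $(u,\,u\,m(u)/c)$ is admissible for every $u>0$. Indeed $\psi_\beta(uc\,y)=uc\,\psi_{\beta uc}(y)$, so (8) is Lemma 2 at inverse temperature $\beta uc$, applied to $v/c$.

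For a given label code and cue, write $h_*=W_*g$ and $t=\psi'(h)=\tanh(\beta h)$, and set

$$J_i=\psi(h_{*i})-\psi(h_i)-t_i(h_{*i}-h_i)\ge0,\qquad J=\langle J_i\rangle,\qquad \ell(W)=\mathbb E_{\rm alg}\langle\lambda\psi(h)-\hat s\,h\rangle .$$

### A.1 AUXILIARY RESULTS

**Lemma 3** (Finite size)**.** *If $(u,\lambda)$ is admissible, there is $\Gamma_g\ge0$, determined by $X$ and $g$, such that*

$$\Psi_N(g+v)-\Psi_N(g)\le\lambda\,g\cdot v+0.995\,\lambda|v|^2+\Gamma_g\qquad\text{for all }v. \tag{9}$$

*The quantity $\Gamma=\lambda\,\mathbb E_\pi\Gamma_g+\|W_*\|^2/N^2$ has mean at most $Cu^2K/N$. If $X=\xi$, then $\Gamma\le Cu^2(K+\ln N)/N$ with probability at least $1-N^{-1}$. Here $C$ is absolute.*

*Proof.* Let $e(v)=(\Psi_N-\Psi)(g+v)-(\Psi_N-\Psi)(g)$ and $\theta=\lambda/200$. Define $\Gamma_g=\sup_v\{e(v)-\theta|v|^2\}$. It is non-negative, and (9) follows from (8).

Put $U_R=\sup_{|v|\le R}|e(v)|$ and fix an integer $p\ge1$. The maps $y\mapsto\psi(h_{*i}+y)-\psi(h_{*i})$ are 1-Lipschitz and vanish at $0$. Symmetrisation costs a factor $2$ in every $L^q$ norm, and removing such maps from a Rademacher supremum costs another factor $2$ (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Since the rows are symmetric,

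$$\|U_R\|_{L^{4p}}\le4uR\,\Big\|\,\big|N^{-1}\textstyle\sum_ix_i\big|\,\Big\|_{L^{4p}}\le bR,\qquad b:=4u\sqrt{(K+4p)/N}.$$

For the second inequality, note that the coordinates of $N^{-1/2}\sum_ix_i$ are independent and their even moments are at most the Gaussian ones. The $4p$-th moment of its norm is therefore at most $K(K+2)\cdots(K+4p-2)$.

Now split $\mathbb R^K$ into the ball of radius $R_0=b/\theta$ and dyadic shells, and use $(z-y)_+\le z^4/y^3$ for $y>0$:

$$\Gamma_g\le U_{R_0}+\sum_{j\ge0}\frac{U_{2^{j+1}R_0}^4}{(\theta4^jR_0^2)^3},\qquad\text{so}\qquad\|\Gamma_g\|_{L^p}\le\frac{b^2}\theta\Big(1+16\sum_{j\ge0}4^{-j}\Big)\le\frac{23\,b^2}\theta .$$

Minkowski's inequality gives $\|\lambda\mathbb E_\pi\Gamma_g\|_{L^p}\le Cu^2(K+p)/N$. Take $p=1$ for the mean, and use Markov's inequality with $p=\lceil\ln N\rceil$ for the tail. The remaining term $\|W_*\|^2/N^2$ has mean $u^2K/N$ and is deterministic when $X=\xi$. □

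**Lemma 4** (One step)**.** *Let $(u,\lambda)$ be admissible and put $S(W)=\mathbb E_{\rm alg}[|Z-\lambda g|^2+\lambda J]$. For every $W$,*

$$-\frac1N(W-W_*)\cdot F(W)\ge\frac{S(W)}{400}+\ell(W)-\ell(W_*)-\Gamma. \tag{10}$$

*Consequently $V(W)=\|W-W_*\|^2/N$ satisfies*

$$\mathbb E_{\rm alg}[V(W_{k+1})\mid W_k]\le V(W_k)-2\tau\Big[\frac{S(W_k)}{400}+\ell(W_k)-\ell(W_*)-\Gamma\Big]+\tau^2Q(W_k). \tag{11}$$

*Proof.* Fix $g$ and $\hat s$, and let $Z_*=W_*^\top\sigma/N$. Average (2) over $\zeta$ and use $(Z-Z_*)\cdot g=\langle\sigma(h-h_*)\rangle$ to obtain

$$-\frac1N(W-W_*)\cdot\mathbb E_\zeta Y=(Z-Z_*)\cdot(Z-\lambda g)+\langle(\lambda\sigma-\hat s)(h-h_*)\rangle. \tag{12}$$

By the definition of $J$, the average of the last term over $\sigma$ equals

$$\lambda J+\langle\lambda\psi(h)-\hat sh\rangle-\langle\lambda\psi(h_*)-\hat sh_*\rangle. \tag{13}$$

We show that $\lambda J$ compensates for the negative part of the first term on the right of (12). By convexity, $\psi(h_*+W_*v)\ge\psi(h)+t\,(h_*+W_*v-h)$ at each site. Averaging over sites and using (9),

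$$J\ge\langle t\,W_*v\rangle-\big[\Psi_N(g+v)-\Psi_N(g)\big]\ge v\cdot(\mathbb E_\sigma Z_*-\lambda g)-0.995\,\lambda|v|^2-\Gamma_g .$$

Maximising over $v$ gives $|\mathbb E_\sigma Z_*-\lambda g|^2\le3.98\,\lambda(J+\Gamma_g)$. The spins are independent with variance at most one, so

$$\mathbb E_\sigma|Z_*-\lambda g|^2\le3.98\,\lambda(J+\Gamma_g)+\|W_*\|^2/N^2. \tag{14}$$

With $\kappa=1/400$, Young's inequality gives

$$(Z-Z_*)\cdot(Z-\lambda g)\ge\kappa|Z-\lambda g|^2-\frac{|Z_*-\lambda g|^2}{4(1-\kappa)} .$$

Since $0.995\le(1-\kappa)^2$, (14) shows that the average of the subtracted term is at most $(1-\kappa)\lambda J+\lambda\Gamma_g+\|W_*\|^2/N^2$. Adding (13) and averaging over $g$ and $\hat s$ proves (10). Expanding $\|W_k+\tau Y-W_*\|^2$ proves (11). □

**Lemma 5** (Reconstruction)**.** *Let $|g|\le1$ and $s=\operatorname{sign}h_*$, and let $p_i=(1-s_it_i)/2$ be the probability that $\sigma_i\ne s_i$. Then*

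$$|h_{*i}|\,p_i\le J_i+\beta^{-1}e^{-\beta|h_{*i}|}, \tag{15}$$

$$Q\le2\,\mathbb E_{\rm alg}|Z-g|^2+8\,\mathbb E_{\rm alg}d(\hat s,\sigma)+\frac K{\beta N}\le8\mathcal E+8\varepsilon_{\rm cue}+\frac K{\beta N}. \tag{16}$$

*If $\lambda=1$, then $\ell\ge0$ everywhere and*

$$\ell(W_*)\le\mathbb E_{\rm alg}\big\langle\beta^{-1}e^{-2\beta|h_*|}+2|h_*|\mathbf 1\{\hat s\ne s\}\big\rangle. \tag{17}$$

*Proof.* We have $|y|\le\psi(y)\le|y|+\beta^{-1}e^{-2\beta|y|}$, which gives both claims on $\ell$. By convexity, $\psi(h_{*i}/2)\ge\psi(h_i)+t_i(h_{*i}/2-h_i)$. Therefore

$$J_i\ge\psi(h_{*i})-\psi(h_{*i}/2)-t_ih_{*i}/2\ge|h_{*i}|p_i-\beta^{-1}e^{-\beta|h_{*i}|}.$$

For (16), write $Y=(\hat s-\sigma)g^\top-\sigma(Z-g)^\top-\sigma\zeta^\top/\sqrt N$. The last term is conditionally centred and contributes $K/(\beta N)$ to $Q$. The first two have squared norms $4N|g|^2d(\hat s,\sigma)$ and $N|Z-g|^2$. The second inequality in (16) is the triangle inequality for $d$. □

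### A.2 PROOFS OF THE THEOREMS AND OF THE PROPOSITION

*Proof of Theorem 1.* Take $u=u_\beta\in[1,\coth1]$, so that $(u,1)$ is admissible. Work on the event of Lemma 3, which involves only $\xi$ and $\pi$. Let $\mathcal C$ be the sum of the last three terms in the bracket of (3).

*Step 1: the error at the reference weights.* As $L$ is odd, $c\le|h_{*i}|\le ucL\le u\sqrt L$. Also $\beta\ge1/c\ge1$. By (17) and Lemma 3, $\ell(W_*)+\Gamma\le C\mathcal C$.

*Step 2: the update is controlled by $S$.* By (15) and $\beta c\ge1$, we have $p_i\le J_i/c+e^{-\beta c}$. Hence $\mathcal E\le S/c+e^{-\beta c}$, and (16) gives, at every $W$,

$$Q+\mathcal E\le9S/c+9\mathcal C .$$

*Step 3: summation.* Insert both steps and $\ell\ge0$ into (11). Since $\tau\le c/3600$,

$$\mathbb E_{\rm alg}[V(W_{k+1})\mid W_k]\le V(W_k)-\frac{\tau c}{3600}\big[Q(W_k)+\mathcal E(W_k)\big]+C\tau\mathcal C .$$

Taking expectations, summing over $k<n$ and using $V\ge0$ gives (3). The bound on $\mathbb E_{\mathcal S}\varepsilon_{\rm cue}$ follows from Lemma 1. □

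*Proof of Theorem 2.* Constants may now depend on $\beta,r,L,B$. Take $u=u_\star$ and $\lambda=u\,m(u)/c$. This pair is admissible, and (5) reads $\lambda m(u)=m_B$. Since $\omega$ is small, we may assume $K\le N$ and $\delta\le1/2$.

Let $\Delta=W-W_*$, with rows $\Delta_i$, and define

$$D_i=\psi(h_i)-\psi(h_{*i})-\psi'(h_{*i})(h_i-h_{*i}),\qquad \varrho_i^\mu=\mathbb E_{\rm alg}\big[\hat s_i-\lambda\psi'(h_{*i})\mid\mu\in A\big].$$

Because $h_i-h_{*i}=c\,\Delta_i\cdot a$ and $\pi(\mu\in A)=L/K$,

$$\ell(W)-\ell(W_*)=\lambda\,\mathbb E_\pi\langle D_i\rangle-\frac{cL}{NK}\sum_{i,\mu}\varrho_i^\mu\Delta_i^\mu. \tag{18}$$

*Step 1: the linear term is small.* Fix $i,\mu$ and condition on $\xi_i^\mu$. By Lemma 1 and sign symmetry, the conditional mean of $\varrho_i^\mu$ is $\xi_i^\mu(m_B-\lambda m(u))=0$.

The variable $\varrho_i^\mu$ is a function of independent inputs of two kinds. The first are the $K-1$ other entries $\xi_i^\nu$. Changing one affects only the tuples containing $\nu$, so it moves $\varrho_i^\mu$ by at most $2(1+\lambda)\delta$. The second are the corruption signs at site $i$ of the $PL/K$ items containing $\mu$, grouped by item. Given $\mu\in A$, such an item enters the mini-batch with probability $BK/(PL)$, so changing its signs moves $\varrho_i^\mu$ by at most $2BK/(PL)$.

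The squares of these differences sum to

$$\Lambda=4(1+\lambda)^2(K-1)\delta^2+\frac{4B^2K}{PL}\le C\Big(\frac{L-1}K+\frac KP\Big).$$

The inequality of McDiarmid (1989) gives $\mathbb P(|\varrho_i^\mu|>y)\le2e^{-2y^2/\Lambda}$. By a union bound over $NK\le N^2$ entries and Lemma 3, with probability at least $1-2N^{-1}$,

$$\max_{i,\mu}(\varrho_i^\mu)^2\le C\omega\qquad\text{and}\qquad\Gamma\le C\omega. \tag{19}$$

This event does not depend on $W$. We work on it from now on.

*Step 2: the convex term controls the weights.* Let $k_0=c^2\psi''(ucL+c)>0$. Since $|h_{*i}|\le ucL$ and $\psi''$ is even and decreasing on $[0,\infty)$, Taylor's formula with integral remainder gives $D_i\ge k_0H(\Delta_i\cdot a)$. Balance gives the identity

$$(1-\delta)\Delta_i^\mu=\mathbb E_\pi[\Delta_i\cdot a\mid\mu\in A]-\frac{\delta K}L\,\mathbb E_\pi[\Delta_i\cdot a],\qquad 0\le\frac{\delta K}L\le1 .$$

The function $H$ is even and convex, with $H(y/4)\ge H(y)/16$. Halving the identity and applying Jensen's inequality,

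$$\tfrac1{16}H(\Delta_i^\mu)\le\tfrac12\mathbb E_\pi[H(\Delta_i\cdot a)\mid\mu\in A]+\tfrac12\mathbb E_\pi H(\Delta_i\cdot a).$$

The average of the right side over $\mu$ is $\mathbb E_\pi H(\Delta_i\cdot a)$. Thus $\lambda\mathbb E_\pi\langle D_i\rangle\ge2k_1\mathcal D(W)$, where $k_1=\lambda k_0/32$.

*Step 3: the drift points inwards.* For $|z|\le1$ and all $y$ we have $yz\le H(y)+z^2/2$. Apply this with $y=\Delta_i^\mu$ and $z=cL\varrho_i^\mu/k_1$, which (19) allows when $\omega$ is small enough. Then (18) and (19) give

$$\ell(W)-\ell(W_*)-\Gamma\ge k_1\mathcal D(W)-C\omega\qquad\text{for every }W. \tag{20}$$

By (10), every zero of $F$ satisfies $\mathcal D\le C\omega/k_1$. Moreover $\mathcal D(W)\to\infty$ as $\|W\|\to\infty$, so the continuous field $F$ points strictly inwards on a large sphere centred at $W_*$. By Brouwer's theorem, used for regularised CD by Sutskever & Tieleman (2010), it has a zero inside. This proves (a).

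*Step 4: the trajectory.* The first inequality in (16) gives $Q\le4S+C$. For $\tau\le1/800$ the term $4\tau^2S$ is absorbed in (11), and (20) yields

$$\mathbb E_{\rm alg}[V(W_{k+1})\mid W_k]\le V(W_k)-2\tau k_1\mathcal D(W_k)+C\tau(\omega+\tau).$$

Summing proves (6). The claim on the averaged weights follows because $\mathcal D$ is convex. □

*Proof of Proposition 1.* Fix $\xi$ and a tuple, set $W=\bar\eta$, and let $p$ be the minimum in the statement. The variable $U_i=s_i(\bar\eta a)_i$ has mean $|(\xi a)_i|\ge1$. It is a sum of $LM$ independent terms, each with a range of length $2/(rM)$. For $0\le x\le2\beta c$, Hoeffding's lemma gives

$$\mathbb P(\sigma_i\ne s_i)=\mathbb E_{\mathcal S}\frac1{1+e^{2\beta cU_i}}\le\mathbb E_{\mathcal S}e^{-xU_i}\le e^{-x+Lx^2/(2Mr^2)},$$

so this probability is at most $p$.

The mean of $Y_i^\mu$ is that of $g_\mu\hat s_i-N^{-1}\sum_j\sigma_i\sigma_j\bar\eta_j^\mu$. Replacing $\hat s_i$ by $s_i$ changes it by at most $2e^{-B\vartheta^2/2}$. Replacing $\sigma_i\sigma_j$ by $s_is_j$ changes it by at most $4p/r$, because $|\bar\eta_j^\mu|\le1/r$. What remains has mean $s_i(g_\mu-\langle s\xi^\mu\rangle)$. By Hoeffding's inequality, its modulus is at most $\gamma$ for all labels and tuples, except with probability $2KTe^{-N\gamma^2/2}$. Averaging over the tuple proves the bound.

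For the comparison with (4), the choice $x=\min(2\beta c,\theta Mr^2/L)$ gives $p\le e^{-x(1-\theta/2)}\le\max\{e^{-2(1-\theta)\beta c},e^{-Mr^2\theta^2/(2L)}\}$ for every $\theta\in(0,1)$. □

## B THE CURVATURE AT A SPURIOUS STATE: PROOF OF LEMMA 2

Here $\Sigma=a\cdot x$, and $G$ is an independent standard Gaussian variable. Decompose $v=v_\parallel+v_\perp+v_o$ orthogonally, with $v_\parallel$ parallel to $a$, $v_\perp$ supported on $A$ with zero sum, and $v_o$ supported off $A$. Put $v'=v_\perp+v_o$.

Since $y\mapsto\psi(\sqrt y)$ is concave, we have the bound of Jaakkola & Jordan (2000),

$$\psi(y)\le\psi(k)+\frac{\psi'(k)}{2k}(y^2-k^2),\qquad k\ne0. \tag{21}$$

At low temperature this alone is too weak for $L\ge3$. For $L\ge7$ we first replace $v'\cdot x$ by Gaussian noise and then exchange that noise for a larger amplitude of $\Sigma$. For $L=3,5$ we improve (21) where $|\Sigma|=1$.

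The first lemma adapts the classical domination of Rademacher sums by Gaussian sums (Ledoux & Talagrand, 1991, Section 4.2) to a fixed value of $\Sigma$.

**Lemma 6** (Gaussian comparison)**.** *Let $L\ge7$ be odd. For every convex $f$ and every value $k$ of $\Sigma$,*

$$\mathbb E[f(v'\cdot x)\mid\Sigma=k]\le\mathbb Ef(1.4\,|v'|\,G).$$

*Proof.* Let $j=(L+k)/2$ and take independent standard Gaussians $G_1,\dots,G_K$. Off $A$, set $x_\mu=\operatorname{sign}G_\mu$. On $A$, set $x_\mu=+1$ for the $j$ largest $G_\mu$ and $x_\mu=-1$ for the others. Then $x$ has the required conditional law, and $\mathbb E[G_\mu\mid x]=\sqrt{2/\pi}\,x_\mu$ off $A$.

Suppose $0<j<L$, and let $S_j$ be the expected sum of the $j$ largest of $L$ standard Gaussians. On $A$, the conditional mean $\mathbb E[G_\mu\mid x]$ is $S_j/j$ or $-S_j/(L-j)$ according to the sign of $x_\mu$. It therefore equals $\alpha_jx_\mu$ plus a constant, where

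$$\alpha_j=\frac{LS_j}{2j(L-j)}.$$

If $\Theta$ is the $j$-th largest of $L-1$ standard Gaussians independent of $G$, then

$$S_j=L\,\mathbb E[G\mathbf 1\{G>\Theta\}]=\frac{L}{\sqrt{2\pi}}\,\mathbb Ee^{-\Theta^2/2}.$$

Put $y=\operatorname{erf}(\Theta/\sqrt2)$ and write $e^{-\Theta^2/2}=\chi(y)$. Then $\chi'=-\sqrt\pi\,\operatorname{erf}^{-1}$, and the Maclaurin coefficients of $\operatorname{erf}^{-1}$ are non-negative. Hence $\chi(y)=1-\frac\pi4y^2-\sum_{l\ge2}b_ly^{2l}$ with $b_l\ge0$. As $\chi(1)=0$, the $b_l$ sum to $1-\pi/4$, and so

$$\chi(y)\ge(1-y^2)\big(1+(1-\tfrac\pi4)y^2\big).$$

The variable $(1-y)/2$ has law $\mathrm{Beta}(j,L-j)$. Therefore

$$\mathbb E(1-y^2)=\frac{4j(L-j)}{L(L+1)},\qquad\frac{\mathbb E(1-y^2)^2}{\mathbb E(1-y^2)}=\frac{4(j+1)(L-j+1)}{(L+2)(L+3)}\le\frac{L+1}{L+2},$$

where the inequality uses that $L$ is odd. Combining these facts,

$$\alpha_j^{-2}\le\frac\pi2\Big(1+\frac1L\Big)^2\Big(1+\frac{1-\pi/4}{L+2}\Big)^{-2}<1.96 .$$

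Indeed the middle expression is below $1.958$ at $L=7$, and below $\frac\pi2(10/9)^2<1.94$ for $L\ge9$.

Since $v_\perp$ has zero sum, $v'\cdot x$ is the conditional mean, given $x$, of $\sum_\mu(\alpha_j^{-1}v_{\perp,\mu}+\sqrt{\pi/2}\,v_{o,\mu})G_\mu$. This is a centred Gaussian of variance at most $1.96|v'|^2$, and Jensen's inequality concludes. If $j\in\{0,L\}$, then $v_\perp\cdot x=0$, and the same argument applies with $v_\perp$ omitted. □

The infinitesimal form of the next lemma corresponds to the stability of odd mixtures in the directions of absent patterns, studied by Amit et al. (1985).

**Lemma 7** (Noise against amplitude)**.** *For odd $L$, $b\in\mathbb R$ and $w\ge0$,*

$$\mathbb E\,\psi(b\Sigma+wG)\le\mathbb E\,\psi\big(\sqrt{b^2+w^2/L}\;\Sigma\big).$$

*Proof.* For $0\le q\le w^2$, let $y=\sqrt{b^2+(w^2-q)/L}$ and $\phi=\mathbb E\,\psi(\cdot+\sqrt q\,G)$. It suffices to show that $\mathbb E\phi(y\Sigma)$ is non-increasing in $q$. Let $\Sigma'$ be a sum of $L-1$ independent signs, and put $f(z)=\mathbb E\phi''(y(\Sigma'+z))$, an even function. By the heat equation and exchangeability,

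$$2\frac d{dq}\mathbb E\phi(y\Sigma)=\mathbb E\phi''(y\Sigma)-\frac{\mathbb E[\Sigma\phi'(y\Sigma)]}{Ly}=f(1)-\int_0^1f(z)\,dz .$$

We prove that $f$ is non-increasing on $[0,1]$.

The product $\cosh z=\prod_{l\ge1}\big(1+4z^2/(\pi^2(2l-1)^2)\big)$ and the identity $(1+\alpha z^2)^{-1}=\int_0^\infty e^{-t-t\alpha z^2}dt$ show that $\psi''$ is a positive mixture of centred Gaussian functions. The same is then true of $\phi''(y\,\cdot)$. The law of $\Sigma'/2$ is symmetric and unimodal on the integers, so it is a mixture of uniform laws on sets $\{-n,\dots,n\}$. It is thus enough to treat

$$f_n(z)=\sum_{|j|\le n}e^{-\alpha(2j+z)^2},\qquad\alpha>0 .$$

Fix $z\in(0,1)$. Clearly $f_0'(z)\le0$. By Poisson summation and Jacobi's triple product, $f_\infty(z)$ is a positive multiple of

$$\prod_{l\ge1}\big(1+2\nu^{2l-1}\cos\pi z+\nu^{4l-2}\big),\qquad\nu=e^{-\pi^2/(4\alpha)},$$

so $f_\infty'(z)\le0$ as well. Finally, $f_n-f_{n-1}=2e^{-\alpha(4n^2+z^2)}\cosh(4\alpha nz)$. Its derivative has the sign of $2n\tanh(4\alpha nz)-z$, which increases with $n$. The increments of the sequence $f_n'(z)$ therefore change sign at most once, from negative to positive. Hence $f_n'(z)\le\max\{f_0'(z),f_\infty'(z)\}\le0$. □

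*Proof of Lemma 2.* *Step 1: $L=1$ and $L\ge7$.* For $L=1$, (21) with $k=\Sigma$ gives (7) with constant $1/2$. For $L\ge7$, write $v_\parallel=\alpha a$ and $y^2=(1+\alpha)^2+1.96|v'|^2/L$. Lemma 6, Lemma 7 and (21) give in turn

$$\mathbb E\psi(x\cdot(a+v))\le\mathbb E\psi\big((1+\alpha)\Sigma+1.4|v'|G\big)\le\mathbb E\psi(y\Sigma)\le\mathbb E\psi(\Sigma)+\tfrac12m_0L(y^2-1).$$

The last term equals $m_0\,a\cdot v+\frac12m_0|v_\parallel|^2+0.98\,m_0|v'|^2$, which proves (7).

*Step 2: a quadratic bound for $L=3,5$.* Let $t_k=\tanh(\beta k)$, $q=\psi''(1)\le t_1$, $U=v\cdot x$, and

$$R(k,z)=2\big[\psi(k+z)-\psi(k)-t_kz\big].$$

We have $\mathbb E[\psi'(\Sigma)U]=m_0\,a\cdot v$. By the symmetry $x\mapsto-x$, (7) is equivalent to

$$\sum_{k>0}\mathbb P(|\Sigma|=k)\,\mathbb E[R(k,U)\mid\Sigma=k]\le1.98\,m_0|v|^2. \tag{22}$$

Exchangeability gives

$$\mathbb E[U^2\mid\Sigma=k]=\frac{k^2}L|v_\parallel|^2+\frac{L^2-k^2}{L(L-1)}|v_\perp|^2+|v_o|^2. \tag{23}$$

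For $k\ge3$ we use $R(k,z)\le t_kz^2/k$, which is (21). For $k=1$ we use (21) when $z<0$ and the monotonicity of $\psi''$ when $z\ge0$:

$$R(1,z)\le qz^2+(t_1-q)z_-^2,\qquad z_-=\max(-z,0).$$

Generate $x$ given $\Sigma=1$ by choosing $\mu\in A$ uniformly, setting $x_\mu=1$, and drawing the other signs uniformly subject to a zero sum over $A\setminus\{\mu\}$. Then $U=v_\mu+U'$, where $U'$ is symmetric given $\mu$. We have $\mathbb Ev_\mu^2=(|v_\parallel|^2+|v_\perp|^2)/L$, and so $\mathbb EU'^2=|v'|^2$ by (23).

For real $y$ and $z$,

$$\tfrac12\big[(y+z)_-^2+(y-z)_-^2\big]\le\tfrac32y^2+\tfrac34z^2 .$$

Indeed, if $|z|\le|y|$ the left side is at most $y^2+z^2$. Otherwise at most one of its terms is non-zero, so it is at most $\frac12(|y|+|z|)^2$, and $|yz|\le y^2+z^2/4$. It follows that

$$\mathbb E[R(1,U)\mid\Sigma=1]\le\frac{3t_1-q}{2L}\big(|v_\parallel|^2+|v_\perp|^2\big)+\frac{3t_1+q}4|v'|^2 .$$

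The left side of (22) is therefore at most $\Lambda_\parallel|v_\parallel|^2+\Lambda_\perp|v_\perp|^2+\Lambda_o|v_o|^2$, with $\Lambda_\parallel=\frac32m_0$ and the other coefficients as follows.

| $L$ | law of $\lvert\Sigma\rvert$ | $m_0$ | $\Lambda_\perp$ | $\Lambda_o$ |
|---|---|---|---|---|
| 3 | $\frac34,\frac14$ | $\frac14t_1+\frac14t_3$ | $\frac{15}{16}t_1+\frac1{16}q$ | $\frac34t_1+\frac1{12}t_3$ |
| 5 | $\frac58,\frac5{16},\frac1{16}$ | $\frac18t_1+\frac3{16}t_3+\frac1{16}t_5$ | $\frac{21}{32}t_1+\frac3{32}q+\frac1{12}t_3$ | $\frac58t_1+\frac5{48}t_3+\frac1{80}t_5$ |

*Step 3: the coefficients.* Put $e_1=t_3-t_1\ge0$ and $e_2=t_5-t_3\ge0$. We claim that

$$q\le0.03\,t_1+4e_1. \tag{24}$$

Since $e_1=2t_1/(4\cosh^2\beta-3)\ge\frac12t_1\operatorname{sech}^2\beta$, we have

$$(q-4e_1)/t_1\le(\beta\coth\beta-2)\operatorname{sech}^2\beta .$$

Now $\beta\coth\beta=\beta+2\beta/(e^{2\beta}-1)$ is at most $2$ for $\beta\le1$, and at most $\beta+1/3$ for $\beta\ge1$. The right side above is thus at most $4(\beta-5/3)_+e^{-2\beta}\le2e^{-13/3}<0.03$. This proves (24).

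For $L=3$ we have $1.98\,m_0=0.99\,t_1+0.495\,e_1$, while

$$\Lambda_\perp\le0.94\,t_1+\tfrac14e_1,\qquad\Lambda_o=\tfrac56t_1+\tfrac1{12}e_1 .$$

For $L=5$ we have $1.98\,m_0=0.7425\,t_1+0.495\,e_1+0.12375\,e_2$, while

$$\Lambda_\perp\le\big(\tfrac{71}{96}+\tfrac{9}{3200}\big)t_1+\tfrac{11}{24}e_1\le0.7424\,t_1+0.46\,e_1,\qquad\Lambda_o=\tfrac{89}{120}t_1+\tfrac7{60}e_1+\tfrac1{80}e_2 ,$$

and $89/120<0.7417$. Every coefficient is at most $1.98\,m_0$, which proves (22). □

## C ADDITIVE MIXTURES: PROOF OF THEOREM 3

*Step 1: admissibility.* Take $X=\Phi$ and $u=u_\circ$. The equation defining $u$ gives $u\ge\varkappa\sqrt{\pi/2}$ and $u\,\mathbb E[G\tanh(uG/2)]\le1$, so $u$ lies between two positive absolute constants. The function $\Psi(y)=\mathbb E\psi(u|y|G)$ is concave in $|y|^2$, and the same equation says that $\nabla\Psi(g)=g$ when $|g|=\varkappa$. Hence

$$\Psi(g+v)-\Psi(g)\le g\cdot v+\tfrac12|v|^2,$$

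and $(u,1)$ is admissible.

*Step 2: summation.* Each $h_{*i}$ is a centred Gaussian with standard deviation $u\varkappa$. Therefore $\mathbb Ee^{-\beta|h_{*i}|}\le C/\beta$ and $\mathbb P(|h_{*i}|<y)\le Cy$. By (17), the Cauchy–Schwarz inequality and Lemma 3,

$$\mathbb E[\ell(W_*)+\Gamma]\le C\big(\beta^{-2}+\sqrt{\mathbb E\varepsilon_{\rm cue}}+K/N\big).$$

As $K/N\le\mathcal R\le1$, the first inequality in (16) gives $Q\le2S+9$. With $\ell\ge0$ and $\tau\le1/800$, summing (11) yields

$$\frac1n\sum_{k<n}\mathbb E\,S(W_k)\le C\mathcal R .$$

*Step 3: reconstruction without a margin.* Separate the sites where $|h_{*i}|<y$ and use (15) on the others. At step $k$ this gives

$$\mathbb E\,d(\sigma,s)\le Cy+\frac{\mathbb E\,S(W_k)+C\beta^{-2}}y .$$

Choose $y=\sqrt{\mathcal R}$ and average over $k$ to obtain $n^{-1}\sum_{k<n}\mathbb E\,\mathcal E(W_k)\le C\sqrt{\mathcal R}$. The second inequality in (16) gives the same bound for $Q$. □
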